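\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Training Narrow ReLU Networks in $\G$-Space:\\ Global Convergence beyond the Kernel Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meng et al.\ removed the rescaling symmetry of ReLU networks by running stochastic gradient descent on the values of basis paths, which form $\G$-space. Their method, $\G$-SGD, came without a convergence guarantee. We prove a global one, down to the smallest possible width and outside the kernel regime. We take a fully connected network without skip connections, of width $2$ or $d+2$ on inputs of dimension $d$, and penalize the squared distance in $\G$-space to an explicit reference network. First, we show that for every bounded data distribution, every approximate stationary point below a prescribed objective value computes, up to $\varepsilon$, the same function as a global minimizer. Second, we identify this function as the solution of a convex spline problem with a penalty of total variation type. Finally, we show that $\G$-SGD with small weight noise finds it, with polynomial depth and in polynomially many steps. As a result, two neurons per layer suffice to fit any separated data set, and $d+2$ suffice to learn any bounded regression function. In one dimension the trained network attains the rate $n^{-4/5}$ on a class where no kernel method can beat $n^{-3/4}$. The proof rests on an energy which, at a stationary point, can only decrease from layer to layer, up to a small error.
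\end{abstract}

\section{Introduction}
A ReLU network computes the same function after the weights entering a hidden node are multiplied by a positive constant and the weights leaving it are divided by that constant. Stochastic gradient descent (SGD) does not respect this symmetry \cite{pathsgd}. Meng et al.\ \cite{meng} removed it by passing to the values of a set of \emph{basis paths} and running SGD on these values. In their experiments the resulting method, $\G$-SGD, helped most on \emph{plain} networks, that is, networks without skip connections, and on narrow networks.

These are the networks for which optimization theory says least. The standard guarantees for deep ReLU networks need a width that grows with the sample size. The guarantee of Lee et al.\ \cite{lee} for plain narrow networks reduces training to kernel regression. This leaves the following question: \emph{can a plain, narrow ReLU network be trained in $\G$-space to a globally optimal predictor, in polynomial time and without turning into a kernel method?} We show that it can, for a suitable penalty on the basis path values.

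The argument has three steps. First, we add a small constant shear to the skeleton of \cite{meng}. In the resulting \emph{sweep network}, each layer acts as one knot of a spline, and the knots are partial sums of basis path values. They form a chain that has to cross the data. Next, we penalize the distance to this network and study the stationary points. Along the chain we find an energy that is monotone up to a small error, even across the kinks of the ReLU. The energy is close to $1$ at both ends, and hence everywhere in between. This identity turns out to be the optimality condition of a convex problem, so every stationary point of bounded objective value approximately solves that problem (Theorem~\ref{thm:main}). Finally, since stationarity is enough, a standard analysis of SGD gives a polynomial running time (Theorem~\ref{thm:alg}). All basis path values are trained, with one learning rate, and the bounds do not depend on the number of samples.

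Three consequences follow. Width two fits any separated data set, while width one cannot. Width $d+2$ competes with one-hidden-layer networks of every width. In one dimension the trained network has a better rate than every estimator that is linear in the labels. To our knowledge, this is the first polynomial-time global guarantee for plain ReLU networks of bounded width that goes beyond the kernel regime.

The result has limits. The penalty is centered at a network that we design. Training moves the knots, but it leaves the input directions essentially fixed. The guarantee concerns the function computed, not the value of the penalized objective. The polynomials have large degree, and we have not tried to reduce it.

\section{Backgrounds}

\subsection{Related Works}
Scale-invariant optimization of ReLU networks goes back to Path-SGD \cite{pathsgd} and $\G$-SGD \cite{meng}; a recent contribution is \cite{pathcond}. Zheng et al.\ \cite{zheng} introduced quadratic penalties on basis path values. Ours is of the same kind, with a shifted center. None of these works proves global convergence.

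Gradient descent trains deep networks whose width grows with the sample size \cite{allenzhu,du,nguyen}, including networks with layers close to the identity \cite{zhang,marion}. Chatterjee \cite{chatterjee} allows small width for linearly independent inputs. Mean-field analyses \cite{chizatbach,barboni} go beyond the kernel regime, in the limit of infinite width. The closest work is that of Lee et al.\ \cite{lee}. They initialize a plain network of width $d+2$ by hand and show that, as the depth tends to infinity, gradient flow performs kernel regression. Our result differs in three ways: 1) depth and running time are finite and polynomial; 2) the width can be two; 3) the learned function is not a kernel predictor, and we describe all low stationary points instead of one trajectory. For shallow networks, Drabik et al.\ \cite{drabik} show that stationary points of positive margin are global minimizers in univariate classification with a skip connection.

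We use several known ideas. Carrying the input and a running sum along a narrow network comes from approximation theory \cite{hanin,kidger}, and \cite{lee} also uses a large offset to keep the running sum positive. Interpolating networks of width two were constructed, without training, in \cite{hernandez}. That a Hamiltonian is constant in depth at critical points of regularized continuous-depth networks appears in \cite{owhadi,jacot}. What we add is a one-sided version for discrete ReLU layers and its use as a certificate of global optimality. Shallow univariate networks are related to linear and cubic splines in \cite{savarese,williams}.

\subsection{ReLU Neural Networks and $\G$-Space}
Let $\sigma(z)=\max(z,0)$. The input layer is $o^0=(B,x_1,\dots,x_d)$, where $B>0$ is a constant with index $0$. There are $L$ hidden layers of width $h$, with nodes numbered $0,\dots,h-1$, and
\[
o^l=\sigma(W^lo^{l-1})\quad(1\le l\le L),\qquad N(x)=\sum_i W^{L+1}_io^L_i+b .
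\]
Here $W^l_{ij}$ is the weight from node $j$ to node $i$, and $b$ is the only bias. The hidden nodes numbered $i$ form \emph{line} $i$.

As in \cite{meng}, the \emph{skeleton} consists of the edges along the lines, the output edges, and one edge from an input $\iota(i)$ to the first node of each line $i$. A \emph{basis path} runs from an input to the output and has at most one edge outside the skeleton. Its \emph{value} is the product of its weights, which is invariant under rescaling. We count $b$ as one more such value.

We take the skeleton weights after the first layer to be positive. Exactly one rescaling then gives $W^l_{ii}=1$ for $2\le l\le L$ and $W^{L+1}_i=B$. In this rescaling the basis path values are $b$ and
\begin{equation}\label{eq:coords}
v^1_{ij}=BW^1_{ij},\qquad v^l_{ij}=s_jW^l_{ij}\quad(l\ge2,\ i\ne j),\qquad\text{where } s_j=v^1_{j,\iota(j)} .
\end{equation}
Thus $s_j$ is the value of the path that stays on line $j$. We define \emph{$\G$-space} as the set of these vectors $v$ with all $s_j\ne0$; unlike \cite{meng}, we let the other coordinates vanish. Solving \eqref{eq:coords} for the weights gives the network $N_v$. The dimension of $\G$-space is $m-H$, where $m$ is the number of parameters and $H=hL$.

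The data $(x,y)$ follow a distribution $\mathbb P$ with $\|x\|_1\le1$ and $|y|\le Y$, where $Y\ge1$. It may be the empirical distribution of a sample. For functions of $(x,y)$ we write $\ip{f}{f'}=\E[ff']$ and $\|f\|=\ip ff^{1/2}$. For vectors, $\|\cdot\|$ is the Euclidean norm.

\section{Stationary Points in $\G$-Space}
We first define the reference network and the objective. We then describe the stationary points.

\subsection{The Sweep Network}
Fix directions $a_1,\dots,a_k\in[-1,1]^d$ with $a_{1,1}=1$, and put $\phi_j(x)=a_j\cdot x\in[-1,1]$. We treat two cases together:
\[
h=2\text{ and }k=1,\qquad\text{or}\qquad h=d+2\text{ and }k\text{ arbitrary}.
\]
Line $0$ accumulates the output, and line $1$ is the \emph{work line}. In the second case the lines $1+i$, $1\le i\le d$, are \emph{carriers} of the input. In the first case all statements about carriers are to be ignored. We set $\iota(0)=0$, $\iota(1)=1$ and $\iota(1+i)=i$.

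\begin{definition}[\textbf{sweep network}]
Let $D$ be a positive even integer, $\tau=D^{-3}$ and $M=2D/\tau$. The hidden layers form $k$ blocks. Each block has one \emph{load} layer, then $M$ \emph{sweep} layers, then one \emph{reset} layer, so $L=k(M+2)$. The first layer is the load layer of block $1$ and computes
\[
o^1_0=B,\qquad o^1_1=\phi_1(x)+D,\qquad o^1_{1+i}=x_i+D .
\]
Every later hidden weight matrix is the identity, except for the following entries.
\begin{itemize}
\item In a sweep layer, $W_{10}=-\tau/B$.
\item In a reset layer, $W_{10}=-1$. In the last one, $W_{i0}=-1$ for all $i\ge1$. The nodes that receive these weights are the \emph{reset nodes}.
\item In the load layer of block $j\ge2$, $W_{1,1+i}=a_{j,i}$ and $W_{10}=D(1-\sum_ia_{j,i})/B$.
\end{itemize}
The output weights equal $B$, and $b=-B^2$. We write $\mathring W$ for these weights and $\mathring v$ for their basis path values.
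\end{definition}

In block $j$ the work line starts at $\phi_j(x)+D$ and is lowered by $\tau$ per layer until it reaches zero. For large $B$ the sweep network computes the zero function. For $\lambda>0$ our objective is
\begin{equation}\label{eq:F}
F(v)=\frac12\,\E\big(N_v(x)-y\big)^2+\frac{\lambda}{2\tau}\|v-\mathring v\|^2 .
\end{equation}
Let $g(v;x,y)$ be the gradient in $v$ of the one-sample version of \eqref{eq:F}, as computed by back-propagation with $\sigma'(0)=0$. Let $g(v)=\E\,g(v;x,y)$. Since $F$ is not smooth, we use Goldstein's notion of stationarity \cite{goldstein}.

\begin{definition}[\textbf{stationary point}]
A point $v$ is \emph{$\delta$-stationary} if some probability measure $\nu$ on the ball of radius $\delta$ around $v$ satisfies $\|\int g\,d\nu\|\le\delta$.
\end{definition}

\subsection{Stationary Points Solve a Convex Problem}
Let $\mu$ be a finite signed measure on $[-1,1]$ with density $\rho$ and singular part $\mu_{\rm s}$, and let $|\mu|$ denote its total variation. Put
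\[
\Omega(\mu)=\int_{-1}^1\big(\sqrt{1+\rho(s)^2}-1\big)\,ds+|\mu_{\rm s}|,\qquad\text{so that}\qquad |\mu|-2\le\Omega(\mu)\le|\mu| .
\]
Let $\psi=(1,\phi_1)$ if $h=2$, and $\psi=(1,x_1,\dots,x_d)$ if $h=d+2$. Consider the problem
\begin{equation}\label{eq:convex}
\min_{\theta,\mu_1,\dots,\mu_k}\ \frac12\|f-y\|^2+\lambda\sum_{j=1}^k\Omega(\mu_j),\qquad f=\theta\cdot\psi+\sum_{j=1}^k\int\sigma(\phi_j-s)\,d\mu_j(s).
\end{equation}
The measure $\mu_j$ is the second derivative of the $j$-th summand as a function of $\phi_j$. So the penalty is that of a cubic smoothing spline where the curvature is small, and the total variation of the slope where it is large.

The functional $\Omega$ is convex and weak-$*$ lower semicontinuous \cite{goffman}, and its sublevel sets are bounded. Hence \eqref{eq:convex} has a minimizer. By strict convexity of the loss, its function $f^*$ is unique in $L^2(\mathbb P)$. Let $\kappa$ be the smallest positive eigenvalue of $\E[\psi\psi^T]$.

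\begin{theorem}\label{thm:main}
There are absolute positive integers $C_1,C_2$ with the following property. Let $\lambda,\varepsilon>0$ and $\Lambda\ge Y^2$, and put
\[
Q=2+d+k+\Lambda+\lambda+1/\lambda+1/\kappa+1/\varepsilon .
\]
Let $D\ge Q^{C_1}$ be even, $B=D^{C_2}$ and $\delta=B^{-3}$. Then every $\delta$-stationary point $v$ with $F(v)\le\Lambda$ satisfies
\[
\|N_v-f^*\|\le\varepsilon .
\]
Moreover, $F$ attains its minimum over $\G$-space, and every minimizer is such a point.
\end{theorem}

In particular, all these stationary points agree with every global minimizer up to $2\varepsilon$. Ordinary weight decay has no such property at any width: the network with all weights zero and the best output bias is always stationary.

We explain the mechanism informally; the proof is in the Appendix. In sweep layer $t$ of a block, write $v_{10}=-\tau u_t$ and $v_{01}=\tau c_t$ for the two basis paths that cross between lines $0$ and $1$. If all $u_t\ge0$, the block adds about
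\[
\tau\sum_tc_t\,\sigma(\phi-S_{t-1}),\qquad S_t=-D+\tau(u_1+\dots+u_t),
\]
to the output. So $S_t$ is a knot moving with speed $u_t$, and the penalty is $\frac\lambda2\tau\sum_t[(u_t-1)^2+c_t^2]$. Let $\gamma(s)=-\ip{N_v-y}{\sigma(\phi-s)}/\lambda$. If depth is treated as continuous time, stationarity reads $c=\gamma(S)$ and $\dot u=-c\,\gamma'(S)$. Hence the energy $u^2+\gamma(S)^2$ is constant. It equals $1$ once the knot has passed the data. The curvature of the learned function is then $c/u=\gamma/\sqrt{1-\gamma^2}$, which is the optimality condition of \eqref{eq:convex}.

This picture fails where the knot stops, since the network then sits on a kink and the energy can jump. We show that it can only jump down. The long approach from $-D$ forces the energy to be close to $1$ before the data as well, so the jumps are small.

\section{Algorithm: $\G$-SGD with Weight Noise}
We run $\G$-SGD on \eqref{eq:F} and evaluate each gradient at a slightly perturbed point. The perturbation serves only to give a rate for a nonsmooth objective.

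\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Algorithm 1.} Input: initial point $v_{(0)}$, learning rate $\eta$, noise radius $\delta$, number of steps $T$.

For $t=0,\dots,T-1$:
\begin{enumerate}\itemsep0pt
\item Draw $(x,y)\sim\mathbb P$, and draw $\zeta$ uniformly from the unit ball of $\mathbb R^{m-H}$.
\item Convert $v_{(t)}+\delta\zeta$ to weights by \eqref{eq:coords} and run back-propagation.
\item Convert the result to $g(v_{(t)}+\delta\zeta;x,y)$ by the chain rule.
\item Set $v_{(t+1)}=v_{(t)}-\eta\,g(v_{(t)}+\delta\zeta;x,y)$.
\end{enumerate}
Output: $\hat v=v_{(t)}$ for a uniformly random $t\in\{0,\dots,T-1\}$.}}
\medskip

The two conversions are the weight allocation and the inverse chain rule of \cite{meng}. One step takes $O(m)$ arithmetic operations. The iterates depend on the initial weights only through their basis path values.

\begin{theorem}\label{thm:alg}
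Let $F_0\ge Y^2$ and $0<p<1$. Choose the parameters of Theorem~\ref{thm:main} with $\Lambda=1+6F_0/p$, and put $\eta=B^{-20}$ and $T=B^{27}$. From any $v_{(0)}$ with $F(v_{(0)})\le F_0$, Algorithm~1 returns $\hat v$ such that
\[
\|N_{\hat v}-f^*\|\le\varepsilon\quad\text{with probability at least }1-p .
\]
For the least admissible $D$, the depth and the running time are polynomial in $d$, $k$, $F_0$, $\lambda$, $1/\lambda$, $1/\kappa$, $1/\varepsilon$ and $1/p$.
\end{theorem}

Since $F(\mathring v)\le Y^2/2$, one can always start from the sweep network. We do so below.

\section{Consequences}
We first determine the width needed to fit a data set. We then compare the trained network with wide shallow networks and with kernel methods.

\subsection{Networks of Width Two}
\begin{corollary}\label{cor:fit}
Take $n\ge2$ inputs in the unit $\ell_1$ ball, at pairwise $\ell_\infty$ distance at least $\varrho$, with arbitrary labels in $[-1,1]$. Draw $a_{1,2},\dots,a_{1,d}$ independently and uniformly from $[-1,1]$. With probability at least $1-2p$, Algorithm~1 trains a network of width two to root mean squared error at most $2\varepsilon$. Depth and time are polynomial in $n,d,1/\varrho,1/\varepsilon,1/p$.
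\end{corollary}

The width is optimal. A network of width one is a monotone function of one affine form, so it cannot fit the labels $0,1,0$ on three collinear points.

For comparison, suppose that the weights are drawn independently from distributions symmetric about zero. Each hidden layer after the first has no positive weight with probability at least $2^{-h^2}$. One such layer makes the network constant and all weight gradients of the loss zero, as observed in \cite{dying}. So SGD fails from this initialization with probability at least $1-(1-2^{-h^2})^{L-1}$. This contrast comes from the skeleton initialization. We do not claim that SGD in weight space fails from the sweep network.

\subsection{Comparison with Wide Shallow Networks}
\begin{corollary}\label{cor:shallow}
Let $\bar f(x)=\E[y\mid x]$, and let $J$ be a positive integer. Take $h=d+2$, and let the $a_j$ be the $(2J+1)^d$ points of the grid of mesh $1/J$ in $[-1,1]^d$. Consider any network $f=\text{affine}+\sum_i\alpha_i\sigma(w_i\cdot x-b_i)$, of any width, with $\|w_i\|_\infty,|b_i|\le1$, and put $A=\sum_i|\alpha_i|$. On the event of Theorem~\ref{thm:alg},
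\[
\|N_{\hat v}-\bar f\|\le\|f-\bar f\|+A/J+\sqrt{2\lambda A}+\varepsilon .
\]
\end{corollary}

For fixed $d$ the cost is polynomial in $J$. Such networks $f$ are dense in $L^2$ \cite{leshno}, so Algorithm~1 learns every bounded regression function to any accuracy at width $d+2$. This is one more than the least width at which continuous functions can be uniformly approximated at all \cite{haninsellke}.

\subsection{Comparison with Kernel Methods}
Let $d=1$, $x_i=i/n$ and $y_i=f_0(x_i)+z_i$, with independent standard Gaussian $z_i$. Let $\mathcal F$ be the class of $f_0$ with $|f_0|\le1$ and $\mathrm{TV}(f_0')\le1$. The error of an estimator $f$ is $\frac1n\sum_i(f(x_i)-f_0(x_i))^2$.

\begin{corollary}\label{cor:kernel}
Run Algorithm~1 at width two on the labels $ny_i$, with $\lambda=n^{1/5}$, and divide the output by $n$. With depth and time polynomial in $n$, the error is $O_{\mathbb P}(n^{-4/5})$ uniformly over $\mathcal F$. Every estimator that is affine in the labels has error $\Omega(n^{-3/4})$ with probability at least $1/12$, for some $f_0\in\mathcal F$.
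\end{corollary}

Kernel ridge regression and gradient descent on a linearized network are affine in the labels, whatever the kernel. So the trained network does not behave like either. The gap between the two rates is classical \cite{donoho,mammen}. What is new is that gradient training of a network of width two attains the better one.

\section{Conclusion}
We have shown that a plain ReLU network of width $2$ or $d+2$, penalized toward a sheared skeleton, can be trained in $\G$-space to the predictor of a global minimizer in polynomial time. Depth takes the role usually played by width. It also links the knots into a chain, and this is what excludes spurious predictors. It remains open whether the same holds for a random reference network, and whether the input directions can be learned as well.

{\small
\begin{thebibliography}{99}\itemsep0pt
\bibitem{allenzhu} Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
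\bibitem{barboni} R. Barboni, G. Peyr\'e, F.-X. Vialard. Understanding the training of infinitely deep and wide ResNets with conditional optimal transport. arXiv:2403.12887.
\bibitem{chatterjee} S. Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462.
\bibitem{chizatbach} L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
\bibitem{clarke} F. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{donoho} D. Donoho, I. Johnstone. Minimax estimation via wavelet shrinkage. Ann. Statist. 26, 1998.
\bibitem{drabik} K. Drabik, B. Lewis, A. Puch, E. Boursier, P. Hofman, M. Englert, R. Lazi\'c. Minimal-norm univariate two-layer ReLU classification: exact solutions and global optimality with skip connections. arXiv:2609.28438.
\bibitem{du} S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.
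\bibitem{ghadimi} S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim. 23, 2013.
\bibitem{goffman} C. Goffman, J. Serrin. Sublinear functions of measures and variational integrals. Duke Math. J. 31, 1964.
\bibitem{goldstein} A. Goldstein. Optimization of Lipschitz continuous functions. Math. Program. 13, 1977.
\bibitem{hanin} B. Hanin. Universal function approximation by deep neural nets with bounded width and ReLU activations. Mathematics 7, 2019.
\bibitem{haninsellke} B. Hanin, M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.
\bibitem{hernandez} M. Hern\'andez, E. Zuazua. Deep neural networks: multi-classification and universal approximation. Preprint, 2024.
\bibitem{jacot} A. Jacot, A. Kaiser. Hamiltonian mechanics of feature learning: bottleneck structure in leaky ResNets. arXiv:2405.17573.
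\bibitem{kidger} P. Kidger, T. Lyons. Universal approximation with deep narrow networks. COLT, 2020.
\bibitem{pathcond} A. Lebeurrier, T. Vayer, R. Gribonval. Path-conditioned training: a principled way to rescale ReLU neural networks. arXiv:2602.19799.
\bibitem{lee} J. Lee, J. Y. Choi, E. Ryu, A. No. Neural tangent kernel analysis of deep narrow neural networks. ICML, 2022.
\bibitem{leshno} M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks 6, 1993.
\bibitem{lin} T. Lin, Z. Zheng, M. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. NeurIPS, 2022.
\bibitem{dying} L. Lu, Y. Shin, Y. Su, G. Karniadakis. Dying ReLU and initialization: theory and numerical examples. Commun. Comput. Phys. 28, 2020.
\bibitem{mammen} E. Mammen, S. van de Geer. Locally adaptive regression splines. Ann. Statist. 25, 1997.
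\bibitem{marion} P. Marion, Y.-H. Wu, M. Sander, G. Biau. Implicit regularization of deep residual networks towards neural ODEs. arXiv:2309.01213.
\bibitem{meng} Q. Meng, S. Zheng, H. Zhang, W. Chen, Q. Ye, Z.-M. Ma, N. Yu, T.-Y. Liu. $\G$-SGD: optimizing ReLU neural networks in its positively scale-invariant space. ICLR, 2019. arXiv:1802.03713.
\bibitem{pathsgd} B. Neyshabur, R. Salakhutdinov, N. Srebro. Path-SGD: path-normalized optimization in deep neural networks. NeurIPS, 2015.
\bibitem{nguyen} Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. arXiv:2101.09612.
\bibitem{owhadi} H. Owhadi. Do ideas have shape? Idea registration as the continuous limit of artificial neural networks. Physica D 444, 2023.
\bibitem{savarese} P. Savarese, I. Evron, D. Soudry, N. Srebro. How do infinite width bounded norm networks look in function space? COLT, 2019.
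\bibitem{tibshirani} R. J. Tibshirani. Adaptive piecewise polynomial estimation via trend filtering. Ann. Statist. 42, 2014.
\bibitem{williams} F. Williams, M. Trager, C. Silva, D. Panozzo, D. Zorin, J. Bruna. Gradient dynamics of shallow univariate ReLU networks. NeurIPS, 2019.
\bibitem{zhang} H. Zhang, D. Yu, M. Yi, W. Chen, T.-Y. Liu. Stabilize deep ResNet with a sharp scaling factor $\tau$. arXiv:1903.07120.
\bibitem{zheng} S. Zheng, Q. Meng, H. Zhang, W. Chen, N. Yu, T.-Y. Liu. Capacity control of ReLU neural networks by basis-path norm. AAAI, 2019.
\end{thebibliography}}

\newpage
\appendix
\section*{Appendix}
\section{Notations}
Put
\[
R=1+\sqrt{2\Lambda/\lambda},\qquad \Delta=2R\sqrt\tau,\qquad \U=\{v:\|v-\mathring v\|\le\Delta\}.
\]
If $F(v)\le\Lambda$, then $\|v-\mathring v\|\le R\sqrt\tau$.

We use two error notations. The symbol $O_Q(z)$ denotes a quantity bounded in absolute value by $Q^Cz$, and $O_*(z)$ one bounded by $D^Cz$. In both, $C$ is an absolute constant that does not depend on $C_1$ or $C_2$, and the bound is uniform in $x$ and in the layer. For example, $R=O_Q(1)$, while $L$, $1/\tau$ and $m$ are $O_*(1)$.

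We take $C_1$ so large that $D\ge256(d+1)^2kR^2$. This gives $\Delta\le1$ and $R\sqrt{2D}\le D/8$. We take $C_2$ so large that each of the finitely many bounds $O_*(1/B)$ and $O_*(B^{-1/2})$ below is less than $\tau$.

\section{Proofs of Theoretical Results}

\subsection{Decoupling of the Lines}
For large $B$, most edges between the lines have a negligible effect. For $v\in\U$ and nodes on lines $i\ge1$, define \emph{decoupled} values $\bar o^l_i$ as follows. At reset nodes $\bar o^l_i=0$. At all other nodes
\[
\bar o^l_i=\sigma(z^l_i),\qquad z^l_i=v^l_{i0}+\sum_{j\ge1}\mathring W^l_{ij}\,\bar o^{l-1}_j,\qquad\text{with }\bar o^0_j=x_j .
\]
By Cauchy--Schwarz, $\sum_l|v^l_{i0}-\mathring v^l_{i0}|\le\Delta\sqrt L\le4R\sqrt{kD}$. So before the last layer, the carrier of $x_i$ equals $x_i+D$ plus a constant of size at most $4R\sqrt{kD}\le D/4$, and it is never clipped.

Number the layers of block $j$ by $t=0$ (load), $t=1,\dots,M$ (sweep) and $t=M+1$ (reset). In layer $t$ write
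\[
v_{10}=-\tau u_t\quad(1\le t\le M),\qquad v_{01}=\tau c_t\quad(1\le t\le M+1).
\]
The decoupled values of the work line are then
\begin{equation}\label{eq:work}
\bar o_0=\phi_j+D_j,\qquad \bar o_t=\sigma(\bar o_{t-1}-\tau u_t),
\end{equation}
where $D_j$ does not depend on $x$ and $|D_j-D|\le4(d+1)R\sqrt{kD}\le D/4$.

Let $\chi_t(x)\in\{0,1\}$ indicate that the true work node of layer $t$ has positive pre-activation. Define
\begin{equation}\label{eq:beta}
\beta_{M+1}=0,\qquad \beta_t=\chi_t\,(\tau c_{t+1}+\beta_{t+1}).
\end{equation}
Let $\mathcal E$ be the set of non-skeleton edges into line $0$. For $e\in\mathcal E$, let $v_e$ be the value of its basis path and $f_e(x)$ the decoupled value of its source. Note that $\mathring v_e=0$.

\begin{lemma}\label{lem:dec}
For $v\in\U$ and $\|x\|_1\le1$ the following hold.
\begin{enumerate}
\item[(i)] Reset nodes have negative pre-activation. The other nodes on lines $i\ge1$ have pre-activation $z^l_i+O_*(1/B)$. Line $0$ is positive.
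\item[(ii)] $N_v=Bs_0+b+\sum_{e\in\mathcal E}v_ef_e+O_*(1/B)$.
\item[(iii)] Back-propagation gives $\partial N/\partial s_0=B+O_*(1/B)$, and all other partial derivatives are $O_*(1)$. Also $\partial N/\partial v_e=f_e+O_*(1/B)$ for $e\in\mathcal E$, and $\partial N/\partial v_{10}=\beta_t+O_*(1/B)$ in sweep layer $t$.
\item[(iv)] For each $x$, back-propagation gives the gradient of $N_v(x)$ at almost every $v\in\U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each coordinate of $v$ is within $1$ of that of $\mathring v$, so $s_j=B+O(1)$. By \eqref{eq:coords}, for $l\ge2$ and $i,j\ge1$,
\[
W^l_{0j}=O(1/B),\qquad W^l_{ij}=\mathring W^l_{ij}+O(1/B).
\]
The weight $W^l_{i0}$ is $-1+O(1/B)$ at reset nodes and $O_*(1/B)$ at the other nodes. In the first layer, $o^1_0=s_0+O(1/B)$ and the other pre-activations are $z^1_i+O(1/B)$.

\emph{Forward pass.} The decoupled values are $O_*(1)$. Suppose that up to layer $l-1$ the true values on lines $i\ge1$ are within $1$ of them. Then line $0$ changes by $O_*(1/B)$ per layer, so it equals $s_0+O_*(1/B)$ up to layer $l$. Hence reset nodes of layer $l$ have pre-activation $-B+O_*(1)<0$. At the other nodes, $W^l_{i0}o^{l-1}_0=v^l_{i0}+O_*(1/B)$. So layer $l$ applies the decoupled rule to the true values, with an error $O_*(1/B)$.

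These errors are not amplified from layer to layer. Indeed, $\sigma$ is $1$-Lipschitz, a decoupled carrier depends only on its own line, and the work line is exactly zero before it is loaded from the $d$ carriers. The total error is therefore $O_*(1/B)<1$. This closes the induction and proves (i). Since $N_v=Bo^L_0+b$, summing the increments of line $0$ gives (ii).

\emph{Backward pass.} Let $\pi^l_i$ be the back-propagated derivative of $N$ with respect to the pre-activation of node $i$ in layer $l$. Then $\pi^L_0=B$, and $\pi^l_i=0$ at reset nodes. Suppose that $|\pi_i|\le5L^2$ for $i\ge1$ in all layers after $l$. Then $\pi_0=B+O_*(1/B)$ in layers $l,\dots,L$, so $W^{l+1}_{0j}\pi^{l+1}_0=v^{l+1}_{0j}+O_*(1/B)$. For $j\ge1$, with $\chi^l_j$ the activation indicator, we get
\[
\pi^l_j=\chi^l_j\Big(v^{l+1}_{0j}+\sum_{i\ge1}\mathring W^{l+1}_{ij}\pi^{l+1}_i\Big)+O_*(1/B).
\]
On the work line this is the recursion \eqref{eq:beta} up to $O_*(1/B)$, and it gives $|\pi^l_1|\le2L$. A carrier also receives at most $|\pi_1|$ from each load layer, so $|\pi^l_j|\le2L+2kL\le5L^2$. This closes the induction.

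By \eqref{eq:coords}, $\partial N/\partial v^l_{ij}=\pi^l_io^{l-1}_j/s_j$ for $l\ge2$, and $\partial N/\partial v^1_{ij}=\pi^1_io^0_j/B$. For the coordinate $s_j$ there is the additional term
\[
-\sum_{l\ge2}\frac{o^{l-1}_j}{s_j}\sum_{i\ne j}W^l_{ij}\pi^l_i=O_*(1/B).
\]
Here the first factor is $O_*(1/B)$ when $j\ge1$, and the second is when $j=0$. This proves (iii).

By (i), only work nodes of sweep layers can have zero pre-activation. Such a pre-activation is strictly increasing in the coordinate $v_{10}$ of its own layer, so it vanishes on a null set. This proves (iv).
\end{proof}

The map $v\mapsto N_v(x)$ is locally Lipschitz. By the lemma it is $O_*(B)$-Lipschitz on $\U$, and $|N_v|=O_*(B)$ there. Hence
\begin{equation}\label{eq:G}
\|g(v;x,y)\|\le B^3\ \text{ on }\U,\qquad F\text{ is $B^3$-Lipschitz on }\U,\qquad \nabla F=g\ \text{ a.e. on }\U .
\end{equation}

\subsection{The Energy of a Stationary Point}
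Fix a $\delta$-stationary point $v$ with $F(v)\le\Lambda$, and let $\nu$ be its measure. Put $r=N_v-y$, so that $\|r\|\le\sqrt{2\Lambda}$.

For $v'$ within $\delta$ of $v$, the output, the decoupled values and the $c_t$ differ from those at $v$ by $O_*(1/B)$. From now on $u_t,c_t,\bar o_t,f_e$ refer to $v$. The indicators $\chi_t$ refer to $v'\sim\nu$, and $\beta_t$ is defined from these by \eqref{eq:beta}. We write $\E_\nu$ for the average over $v'$.

Apply Lemma~\ref{lem:dec}(iii) to the coordinates $s_0$, $v_e$ and $v_{10}$ of $\int g\,d\nu$, dividing the first equation by $B$. This gives
\begin{align}
\ip r1&=O_*(1/B),\label{eq:S1}\\
\ip r{f_e}&=-(\lambda/\tau)v_e+O_*(1/B)\qquad(e\in\mathcal E),\label{eq:S2}\\
\lambda(u_t-1)&=\E_\nu\ip r{\beta_t}+O_*(1/B).\label{eq:S3}
\end{align}
We fix a block, drop its index from $\phi$, and set $u_{M+1}=1$. Then \eqref{eq:S3} holds for $1\le t\le M+1$. The bound $\|v-\mathring v\|\le R\sqrt\tau$ gives
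\begin{equation}\label{eq:budget}
\tau\sum_t\big[(u_t-1)^2+c_t^2\big]\le R^2,\qquad\text{and in particular}\qquad \tau|u_t|\le\Delta .
\end{equation}
By Lemma~\ref{lem:dec}(i), there is $\omega=O_*(1/B)$, $\omega>0$, such that for all $x$ and $v'$,
\begin{equation}\label{eq:gate}
\chi_t=1\ \text{ if }\ \bar o_{t-1}-\tau u_t>\omega,\qquad \chi_t=0\ \text{ if }\ \bar o_{t-1}-\tau u_t<-\omega .
\end{equation}
Subtracting consecutive instances of \eqref{eq:S3} and using \eqref{eq:beta}, we get for $1\le t\le M$
\begin{equation}\label{eq:diff}
\lambda(u_t-u_{t+1})=\tau c_{t+1}\,\E_\nu\ip r{\chi_t}-\E_\nu\ip r{(1-\chi_t)\beta_{t+1}}+O_*(1/B).
\end{equation}

\begin{lemma}\label{lem:pos}
For all $t$, $u_t\ge-O_*(1/B)$.
\end{lemma}
\begin{proof}
If $\tau u_t<-\omega$, then $\chi_t\equiv1$ by \eqref{eq:gate}. In that case \eqref{eq:diff} and \eqref{eq:S1} give $u_t-u_{t+1}=O_*(1/B)$. Repeat this until the first index $t'>t$ with $\tau u_{t'}\ge-\omega$, which exists because $u_{M+1}=1$. Then $u_t\ge-\omega/\tau-M\cdot O_*(1/B)$.
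\end{proof}

We now replace each $u_t$ by $\max(u_t,0)$ and recompute $\bar o_t$ and $f_e$ from \eqref{eq:work}. This changes them by $O_*(1/B)$. So Lemma~\ref{lem:dec}(ii) and \eqref{eq:S1}--\eqref{eq:diff} remain true, with a larger $\omega=O_*(1/B)$. With all $u_t\ge0$ we have
\[
\bar o_t=\sigma(\phi-S_t),\qquad S_t=-D_j+\tau(u_1+\dots+u_t),
\]
and $S_t$ is nondecreasing, with steps at most $\Delta$ and $|S_t|=O(D)$.

Put $\gamma(s)=-\ip r{\sigma(\phi-s)}/\lambda$. This function is $O_Q(1)$-Lipschitz and vanishes on $[1,\infty)$. By \eqref{eq:S1},
\begin{equation}\label{eq:flat}
\gamma(S_t)=\gamma(-1)+O_*(1/B)\quad\text{whenever } S_t\le-1 .
\end{equation}
So $\gamma_t:=\gamma(S_t)=O_Q(1)$ for all $t$. By \eqref{eq:S2},
\begin{equation}\label{eq:c}
c_{t+1}=\gamma_t+O_*(1/B)\qquad(0\le t\le M).
\end{equation}
Define the \emph{energy} $E_t=u_t^2+\gamma_t^2$ for $1\le t\le M+1$.

\begin{lemma}\label{lem:energy}
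If $t\le t'$, then $E_{t'}\le E_t+O_Q(D^{-1/2})$.
\end{lemma}
\begin{proof}
Multiply \eqref{eq:diff} by $u_{t+1}$. If $(1-\chi_t)\beta_{t+1}\neq0$ for some $x$ and $v'$, then $t<M$, $\chi_t=0$ and $\chi_{t+1}=1$. By \eqref{eq:gate} this forces $\bar o_t\le\omega$ and then $\tau u_{t+1}\le2\omega$. So $u_{t+1}$ times the term containing $\beta_{t+1}$ is always $O_*(1/B)$. With $\bar\chi_t=\E_\nu\chi_t\in[0,1]$ and \eqref{eq:c}, we obtain
\begin{equation}\label{eq:mult}
u_{t+1}(u_t-u_{t+1})=\frac{\gamma_t}{\lambda}\,\ip r{\tau u_{t+1}\bar\chi_t}+O_*(1/B).
\end{equation}
If $\tau u_t\le\omega$, this gives $u_{t+1}^2\le O_Q(\tau)\,u_{t+1}+O_*(1/B)$. Hence
\begin{equation}\label{eq:restart}
u_{t+1}=O_Q(\tau)\qquad\text{whenever }\tau u_t\le\omega .
\end{equation}

Next we compare $\tau u_{t+1}\bar\chi_t$ with the decrease of the work line. Put
\[
\xi_t(x)=\tau u_{t+1}\bar\chi_t-\big[\sigma(\phi-S_t)-\sigma(\phi-S_{t+1})\big].
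\]
Both terms lie in $[0,\tau u_{t+1}]$, so $|\xi_t|\le\tau u_{t+1}$. The pre-activation in \eqref{eq:gate} equals $\max(\phi-S_t,-\tau u_t)$. Hence $\xi_t=0$ if $\phi>S_{t+1}+\omega$. Also $\xi_t=0$ if $\phi<S_t-\omega$ and $\tau u_t>\omega$.

For fixed $x$, two kinds of steps remain. In the first kind, $[S_t,S_{t+1}]$ meets $[\phi-\omega,\phi+\omega]$. These intervals have disjoint interiors, so their lengths $\tau u_{t+1}$ sum to at most $2\omega+2\Delta$. In the second kind, $\tau u_t\le\omega$. By \eqref{eq:restart} these lengths sum to $M\tau\cdot O_Q(\tau)=O_Q(D\tau)$. Therefore
\[
\sum_t|\xi_t(x)|=O_Q(D^{-1/2})\quad\text{for every }x .
\]
By the definition of $\gamma$, equation \eqref{eq:mult} becomes
\[
u_{t+1}(u_t-u_{t+1})=\gamma_t(\gamma_{t+1}-\gamma_t)+\gamma_t\ip r{\xi_t}/\lambda+O_*(1/B).
\]
Equivalently,
\[
E_t-E_{t+1}=(u_t-u_{t+1})^2-(\gamma_{t+1}-\gamma_t)^2+2\gamma_t\ip r{\xi_t}/\lambda+O_*(1/B).
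\]
The first term is nonnegative. By \eqref{eq:budget}, the second terms have total size $O_Q(\tau^2\sum_tu_t^2)=O_Q(D\tau)$. The remaining terms have total size $O_Q(D^{-1/2})$. Summing from $t$ to $t'-1$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:ends}
We have $S_M\ge1$ and $\gamma(-1)=O_Q(D^{-1/2})$. There is an index $t_0$ with $S_{t_0}<-1$ such that
\[
E_t=1+O_Q(D^{-1/2})\qquad\text{for all }t\ge t_0 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:budget} and Cauchy--Schwarz, $|S_t+D_j-\tau t|\le R\sqrt{2D}\le D/8$ for $t\le M$. Since $|D_j-D|\le D/4$, we get $S_M\ge5D/8\ge1$, and $S_t\le-D/8<-1$ for $t\le M/4$.

By \eqref{eq:budget}, some $1\le t_0\le M/4$ satisfies $(u_{t_0}-1)^2+c_{t_0}^2\le2R^2/D$. By \eqref{eq:flat} and \eqref{eq:c}, both $\gamma(-1)$ and $\gamma_{t_0}$ equal $c_{t_0}+O_*(1/B)$. So $\gamma(-1)=O_Q(D^{-1/2})$ and $E_{t_0}\le1+O_Q(D^{-1/2})$. At the other end, $E_{M+1}\ge u_{M+1}^2=1$. Now apply Lemma~\ref{lem:energy} to the pairs $(t_0,t)$ and $(t,M+1)$.
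\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We keep the stationary point $v$ of the previous section. We show that it gives an approximate primal solution of \eqref{eq:convex}, and that its residual gives an approximate dual solution with the same value.

\emph{Step 1: the speeds over the data.} In block $j$, let $I_j=\{t\le M:-1<S_{t-1}<1\}$. By Lemma~\ref{lem:ends}, the intervals $[S_{t-1},S_t]$ with $t\in I_j$ tile $[-1,1]$, up to an error $\Delta$ at each end, and all these $t$ exceed $t_0$. Thus $\tau\sum_{I_j}u_t\le3$. With \eqref{eq:budget} this gives $\tau|I_j|\le3+R\sqrt{\tau|I_j|}$, so
\[
\tau|I_j|=O_Q(1).
\]
Let $\tilde\gamma$ be $\gamma$ clipped to $[-1,1]$, and put
\[
q=\sqrt{1-\tilde\gamma^2},\qquad \Theta_j=\int_{-1}^1(q(s)-1)\,ds .
\]
Every $s\in[-1,1]$ is within $\Delta$ of some $S_t$ with $t\ge t_0$. So Lemma~\ref{lem:ends} and the Lipschitz bound on $\gamma$ give
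\begin{equation}\label{eq:clip}
|\gamma-\tilde\gamma|=O_Q(D^{-1/2})\quad\text{on }[-1,1].
\end{equation}
For the same reason, and by \eqref{eq:c}, every $t\in I_j$ and $s\in[S_{t-1},S_t]$ satisfy
\begin{equation}\label{eq:circle}
u_t^2+c_t^2=1+O_Q(D^{-1/2}),\qquad u_t=q(s)+O_Q(D^{-1/4}).
\end{equation}
The second estimate uses $u_t\ge0$.

\emph{Step 2: a lower bound at the optimum.} Let $(\theta^*,\mu^*_1,\dots,\mu^*_k)$ minimize \eqref{eq:convex}. Comparison with the zero function gives $\|f^*\|\le2Y$ and $\sum_j|\mu_j^*|=O_Q(1)$. Hence $\|\theta^*\cdot\psi\|=O_Q(1)$. After removing the component of $\theta^*$ in the kernel of $\E[\psi\psi^T]$, the definition of $\kappa$ gives $\|\theta^*\|=O_Q(1)$.

Each entry of $\psi$ has inner product $O_Q(D^{-1/2})$ with $r$. For the constant this is \eqref{eq:S1}. For $\phi_1$ it follows from $\ip r{\phi_1+1}=-\lambda\gamma(-1)$ in block $1$ and Lemma~\ref{lem:ends}. For $x_i$, consider the $M$ edges from its carrier to line $0$ in the first sweep. One of them has $|v_e|/\tau\le R/\sqrt{2D}$, and we apply \eqref{eq:S2} and \eqref{eq:S1} to it.

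By Cauchy--Schwarz, $\tilde\gamma\rho+q\le\sqrt{1+\rho^2}$ for every real $\rho$. Since also $|\tilde\gamma|\le1$, every measure $\mu$ satisfies $\Omega(\mu)-\int\tilde\gamma\,d\mu\ge\Theta_j$. Moreover $\ip r{\int\sigma(\phi_j-s)\,d\mu}=-\lambda\int\gamma\,d\mu$. Together with \eqref{eq:clip} this yields
\begin{equation}\label{eq:lower}
\ip r{f^*}+\lambda\sum_j\Omega(\mu^*_j)\ge\lambda\sum_j\Theta_j-O_Q(D^{-1/2}).
\end{equation}

\emph{Step 3: a feasible point close to the network.} Define $\hat\mu_j$ by spreading the mass $\tau c_t$ uniformly over $[S_{t-1},S_t]$ for each $t\in I_j$, as an atom if $u_t=0$, and then restricting to $[-1,1]$. The restriction removes only mass above $1$, where $\sigma(\phi_j-s)=0$. By \eqref{eq:circle},
\begin{equation}\label{eq:omega}
\Omega(\hat\mu_j)\le\tau\sum_{t\in I_j}\Big(\sqrt{u_t^2+c_t^2}-u_t\Big)=\tau\sum_{t\in I_j}(1-u_t)+O_Q(D^{-1/2}).
\end{equation}

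Consider the expansion in Lemma~\ref{lem:dec}(ii). The terms indexed by $I_j$ sum to $\tau\sum_{I_j}c_t\sigma(\phi_j-S_{t-1})$, which differs from $\int\sigma(\phi_j-s)\,d\hat\mu_j$ by $O_Q(\Delta)$. The first-layer terms $\sum_{i\ge1}v^1_{0i}x_i$ sum to at most $\Delta$ in absolute value. Every other $f_e$ is zero, $\phi_j$ plus a constant, or a carrier, so it lies in the span of $\psi$. Hence some $\hat f$ of the form \eqref{eq:convex}, with measures $\hat\mu_j$, satisfies
\begin{equation}\label{eq:close}
\|N_v-\hat f\|=O_Q(D^{-1/2}).
\end{equation}

The constant $Bs_0+b$ is $O_*(1)$, because $\|N_v\|$ and all other terms of the expansion are. So \eqref{eq:S1} and \eqref{eq:S2} give
\[
\ip r{N_v}=-\frac\lambda\tau\sum_{e\in\mathcal E}v_e^2+O_*(1/B)\le-\lambda\sum_j\tau\sum_{t\in I_j}c_t^2+O_*(1/B).
\]
We add \eqref{eq:omega} and use $c_t^2=1-u_t^2+O_Q(D^{-1/2})$. Since $\tau u_t$ is the length of $[S_{t-1},S_t]$, the second part of \eqref{eq:circle} then gives
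\begin{equation}\label{eq:upper}
\begin{split}
\ip r{N_v}+\lambda\sum_j\Omega(\hat\mu_j)&\le\lambda\sum_j\sum_{t\in I_j}\tau u_t(u_t-1)+O_Q(D^{-1/2})\\
&=\lambda\sum_j\Theta_j+O_Q(D^{-1/4}).
\end{split}
\end{equation}

\emph{Step 4: conclusion.} Let $V^*$ be the minimum in \eqref{eq:convex}. Expand the square around $N_v$, then use \eqref{eq:lower} and \eqref{eq:upper}:
\begin{align*}
V^*&=\tfrac12\|r\|^2+\ip r{f^*-N_v}+\tfrac12\|f^*-N_v\|^2+\lambda\sum_j\Omega(\mu_j^*)\\
&\ge\tfrac12\|r\|^2+\lambda\sum_j\Omega(\hat\mu_j)+\tfrac12\|f^*-N_v\|^2-O_Q(D^{-1/4}).
\end{align*}
By \eqref{eq:close} and the feasibility of $\hat f$, the first two terms of the last line sum to at least $V^*-O_Q(D^{-1/2})$. Therefore $\|f^*-N_v\|^2=O_Q(D^{-1/4})$. This is at most $\varepsilon^2$ when $C_1$ is large enough.

Finally, $F(\mathring v)\le\Lambda$, and $\{F\le\Lambda\}$ is a compact subset of the interior of $\U$. So $F$ attains its minimum there. At a minimizer, $0$ belongs to the Clarke subdifferential. By \eqref{eq:G} and \cite[Theorem 2.5.1]{clarke}, this subdifferential lies in the closed convex hull of the values of $g$ on any neighborhood. So every minimizer is $\delta$-stationary. \hfill$\Box$

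\subsection{Proof of Theorem \ref{thm:alg}}
We follow the usual analysis of SGD on a smoothed objective \cite{ghadimi,lin}, with a stopping time. Let $F_\delta(v)=\E F(v+\delta\zeta)$. Suppose that the $\delta$-ball around $v$ lies in $\U$. Then \eqref{eq:G} gives
\[
|F_\delta(v)-F(v)|\le1,\qquad\nabla F_\delta(v)=\E\,g(v+\delta\zeta).
\]
So $\|\nabla F_\delta(v)\|\le\delta$ implies that $v$ is $\delta$-stationary. By the divergence theorem, $\nabla F_\delta(v)=\frac{m-H}\delta\,\E[F(v+\delta\zeta')\zeta']$ with $\zeta'$ uniform on the unit sphere. Since $m-H\le B$, the map $\nabla F_\delta$ is $B^7$-Lipschitz on the set of such $v$.

Let $T^*$ be the first time $t$ with $F(v_{(t)})>\Lambda$. For $t<T^*$, the point $v_{(t)}$ is within $R\sqrt\tau$ of $\mathring v$, and the next step has length at most $\eta B^3$. So the $\delta$-neighborhood of that step lies in $\U$, and
\[
\E\big[F_\delta(v_{(t+1)})\mid v_{(0)},\dots,v_{(t)}\big]\le F_\delta(v_{(t)})-\eta\|\nabla F_\delta(v_{(t)})\|^2+\tfrac12\eta^2B^{13}.
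\]
Sum over $t<T'=\min(T,T^*)$ and use $T\eta^2B^{13}=1$:
\[
\E F_\delta(v_{(T')})+\eta\,\E\sum_{t<T'}\|\nabla F_\delta(v_{(t)})\|^2\le F_0+\tfrac32\le3F_0 .
\]
Both terms on the left are nonnegative. By Markov's inequality, $T^*\le T$ has probability at most $3F_0/(\Lambda-1)=p/2$. For the random output index $t$, the event that $t<T^*$ and $\|\nabla F_\delta(v_{(t)})\|>\delta$ has probability at most $3F_0/(\eta T\delta^2)=3F_0/B\le p/2$. Outside these two events, Theorem~\ref{thm:main} applies to $\hat v$. \hfill$\Box$

\subsection{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary \ref{cor:fit}]
Let $z$ be the difference of two inputs. If $|z_i|\ge\varrho/(2d)$ for some $i\ge2$, then $a_1\cdot z$ has density at most $d/\varrho$. Otherwise $|z_1|\ge\varrho$ and $|a_1\cdot z|\ge\varrho/2$. By a union bound, with probability at least $1-p$ the values of $\phi_1$ at the inputs are at least $\varrho'=p\varrho/(dn^2)$ apart.

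The piecewise linear interpolant in $\phi_1$ then has slopes at most $2/\varrho'$, so its measure has $|\mu|\le4n/\varrho'$. With $\lambda=\varepsilon^2\varrho'/(8n)$ the minimum in \eqref{eq:convex} is at most $\varepsilon^2/2$, which gives $\|f^*-y\|\le\varepsilon$. The matrix $\E[\psi\psi^T]$ has trace at most $2$ and determinant $\mathrm{Var}(\phi_1)\ge\varrho'^2/4$, so $\kappa\ge\varrho'^2/8$. Now apply Theorem~\ref{thm:alg}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:shallow}]
Round each $w_i$ to the grid. This changes $f$ by at most $A/J$ and gives a feasible point $\tilde f$ of \eqref{eq:convex} with $\sum_j\Omega(\mu_j)\le A$. For every function $f'$ of $x$ we have $\|f'-y\|^2=\|f'-\bar f\|^2+\|\bar f-y\|^2$. Hence $\|f^*-\bar f\|^2\le\|\tilde f-\bar f\|^2+2\lambda A$, and the claim follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kernel}]
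Let $\|\cdot\|$ be the empirical norm and $\lambda_0=n^{-4/5}$. Let $\tilde f$ minimize
\[
V_0(f)=\tfrac12\|f-y\|^2+\lambda_0\mathrm{TV}(f').
\]
This is the locally adaptive regression spline. It satisfies $\|\tilde f-f_0\|^2=O_{\mathbb P}(n^{-4/5})$ uniformly over $\mathcal F$; see \cite[Theorem 10]{mammen} and \cite[Section 5]{tibshirani}.

For the labels $ny_i$ and $\lambda=n\lambda_0$, the function $f^*/n$ minimizes $\frac12\|f-y\|^2+\frac{\lambda_0}n\Omega(nf'')$. This functional lies between $V_0-2\lambda_0/n$ and $V_0$. By strong convexity,
\[
\tfrac12\|f^*/n-\tilde f\|^2\le V_0(f^*/n)-V_0(\tilde f)\le2\lambda_0/n .
\]
With probability tending to one, all labels satisfy $|ny_i|\le n^2$. Also $\kappa$ is bounded below by a constant. Theorem~\ref{thm:alg} with $Y=n^2$, $\varepsilon=1$ and $p=1/n$ gives $\|N_{\hat v}/n-f^*/n\|\le1/n$, which proves the upper bound.

The lower bound is essentially due to Donoho and Johnstone \cite{donoho}; we include a short proof. Split $[0,1]$ into $J=\lceil n^{1/4}\rceil$ equal intervals, and put a hat function with slopes $\pm1/4$ on each. These functions and their negatives lie in $\mathcal F$. Their vectors of values $w_1,\dots,w_J\in\mathbb R^n$ are orthogonal and have squared Euclidean norm $\Omega(n/J^3)$.

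Consider an estimator $Ky+w_0$ of the vector of values, and let $Z$ be $n$ times its error. Let $\alpha^2$ be the average of $\|Kw_j\|^2/\|w_j\|^2$, so that $\|K\|_F^2\ge J\alpha^2$. Averaged over the $2J$ signed hat functions,
\[
\E Z\ge\Omega(n/J^3)(1-\alpha)^2+J\alpha^2=\Omega(n^{1/4}).
\]
So one of these functions has $\E Z=\Omega(n^{1/4})$. Since $Z$ is the squared norm of a Gaussian vector, $\E Z^2\le3(\E Z)^2$. The Paley--Zygmund inequality gives $Z\ge\E Z/2$ with probability at least $1/12$.
\end{proof}

\end{document}
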